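# Exact Deletion Laws for Regression Quantiles and a Sharp Threshold for the Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth loss, deleting a few observations moves an $M$-estimator by a Newton step, and this is why the jackknife works. We determine what happens in quantile regression with $p$ regressors, $n^{\delta}\le p\le n^{1-\delta}$. The move equals the influence function prediction plus an asymptotically orthogonal vector, whose length is given by one explicit scalar equation. The equation is the same for a large class of dependent non-Gaussian designs, with an intercept, heteroscedasticity and misspecification. It follows that the delete-$d$ jackknife covariance matrix is consistent in trace norm if and only if $d/p\to\infty$. For least absolute deviations, the ordinary jackknife overstates the total variance by the factor $(9\pi p/4)^{1/3}$. When $1\ll k\ll p$ observations are deleted, the best additive approximation explains exactly two thirds of the variance, and predictions follow a fractional Brownian motion with Hurst index $1/3$.

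## 1 Introduction

Many statistical procedures refit an estimator after deleting observations. For data $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, and a set of indices $I$, define
$$
\hat\theta_{-I}:=\operatorname*{arg\,min}_{\theta\in\mathbb R^p}\sum_{i\notin I}\rho(Y_i-X_i^\top\theta),\qquad \hat\theta:=\hat\theta_{-\emptyset}.
$$
The jackknife, cross-validation and influence diagnostics are all built from these vectors. For smooth $\rho$, Kuchibhotla (2018, Corollaries 7.1 and 7.2) gives a deterministic bound on the distance between $\hat\theta_{-I}-\hat\theta$ and a sum with one term for each deleted observation. That paper closes by asking for a counterpart for non-smooth losses such as the absolute deviation.

We study this question for the regression quantiles of Koenker and Bassett (1978), for which
$$
\rho(t)=t\psi(t),\qquad \psi(t)=\tau-\mathbb 1\{t<0\},\qquad \tau\in(0,1).
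$$
The case $\tau=1/2$ is least absolute deviations (LAD).

### 1.1 The need for a Deletion Law

The ordinary jackknife is inconsistent for the sample median (Efron, 1982). Shao and Wu (1989) repaired it for sample quantiles by deleting $d$ observations at a time, with $d/\sqrt n\to\infty$; see also Shi (1991). These results do not say how $d$ should depend on the number of regressors. In simulations, El Karoui and Purdom (2018) found that the jackknife for LAD deteriorates with the dimension, and they report estimates 15 times too large.

A Bahadur representation for $\hat\theta$ does not resolve the matter, because its remainder is far larger than the effect of a few observations. The difference of two fits has to be studied directly.

### 1.2 Can we expect a Linear Expansion?

When $p$ is large, one deletion changes the signs of many residuals. One might hope that these changes average out, so that the check loss behaves like a smooth loss. The opposite is true. The influence function predicts that $k$ deletions move the estimator by a distance of order $\sqrt{kp}/n$. We show that the true order is
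$$
\frac1n\max\bigl\{(kp^2)^{1/3},\,(kp)^{1/2}\bigr\},
$$
and we find the exact constant, from $k=1$ through the crossover at $k\asymp p$ and beyond. A linear expansion holds precisely when $k/p\to\infty$.

### 1.3 Organization

Section 2 gives the deterministic identity that takes the place of a Taylor expansion. Section 3 states the main theorem and compares it with earlier work. Section 4 applies it to the jackknife, to additive approximations and to sequential deletion. Section 5 lists what remains open. The proofs are in the appendices.

## 2 The Basic Identity

No randomness is involved in this section. Let $F(\theta)$ be $\sum_{i=1}^m\rho(y_i-x_i^\top\theta)$ plus a linear function, and let $P^0,P^1$ be finite convex functions. In our application $F$ collects the observations shared by two fits, and $P^a$ collects those used only by fit $a$.

Let $\beta^a$ minimize $F+P^a$. Put $r_i^a=y_i-x_i^\top\beta^a$ and $\Delta=\beta^1-\beta^0$. The first order conditions provide *scores* $s_i^a\in\partial\rho(r_i^a)\subseteq[\tau-1,\tau]$ and vectors $u^a\in-\partial P^a(\beta^a)$ such that $\sum_is_i^ax_i+u^a$ is the gradient of the linear part of $F$. Define
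$$
u:=u^1-u^0,\qquad \mathcal D_i^\pm:=\pm(s_i^1-s_i^0)\{(r_i^1)_\pm-(r_i^0)_\pm\}.
$$
Finally, let $F^+$ be $F$ with the $m$-th loss replaced by its linear branch $\tau(y_m-x_m^\top\theta)$.

**Proposition 2.1.** *The numbers $\mathcal D_i^\pm$ are non-negative, and*
$$
\sum_{i=1}^m(s_i^1-s_i^0)x_i=-u,\qquad \mathcal D:=u^\top\Delta=\sum_{i=1}^m(\mathcal D_i^++\mathcal D_i^-).\tag{1}
$$
*Moreover, with $\eta^a:=\tau-s_m^a\in[0,1]$, the vector $\beta^a$ minimizes $F^++P^a+\eta^ax_m^\top\theta$, and*
$$
r_m^a\ge0\ \text{ if }\ \eta^a<1,\qquad r_m^a\le0\ \text{ if }\ \eta^a>0.\tag{2}
$$

The proof is in Appendix A. The following heuristic shows how the identity will be used.

Suppose that lowering the score of an observation by $\eta$ lowers its fitted value by $\gamma\eta$. If its two fitted values differ by $h$, then (2) gives
$$
\int\mathcal D_m^\pm\,dy_m=\int_0^{|h|}(|h|-v)\min\{v/\gamma,1\}\,dv=\frac{\gamma^2}2\,\Omega(h/\gamma),\qquad \Omega(t):=\frac{|t|^3-(|t|-1)_+^3}{3}.\tag{3}
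$$
On the other side of (1), an unshared observation with score $s$ contributes about $\gamma s^2$ to $u^\top\Delta$. Equating the two sides determines the size of $\Delta$. Since $\Omega$ is cubic near zero and quadratic at infinity, there are two regimes.

## 3 Exact Deletion Law for Regression Quantiles

The observations are independent copies of $(X,Y)$, whose law may depend on $n$. The constants $\tau$, $K$ and $\delta>0$ are fixed, and $\|\cdot\|$ is the Euclidean norm.

**(A1)** $X=(1,Z^\top)^\top$ with $\mathbb EZ=0$ and $\mathbb EZZ^\top=\mathrm{Id}$. The Poincaré inequality $\operatorname{Var}g(Z)\le K\,\mathbb E\|\nabla g(Z)\|^2$ holds for locally Lipschitz $g$. The vector $Z$ has a density $e^{-W}$ with $W\in C^2$ and $\nabla^2W\preceq K\,\mathrm{Id}$.

**(A2)** The target $\theta_0$ solves $\mathbb E[\psi(Y-X^\top\theta_0)X]=0$. Given $X=x$, the error $Y-X^\top\theta_0$ has a $K$-Lipschitz density $f(\cdot\mid x)$, and $f_0(x):=f(0\mid x)\ge1/K$.

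**(A3)** $n^\delta\le p\le n^{1-\delta}$.

Write $\psi_i=\psi(Y_i-X_i^\top\theta_0)$, so that $\mathbb E\psi_i^2=\sigma^2:=\tau(1-\tau)$. Set
$$
\bar f:=\mathbb Ef_0(X),\qquad \mathcal Q:=\mathbb E[f_0(X)XX^\top],\qquad \gamma:=\frac p{n\bar f}.
$$
For two sets $I\ne J$, let $k=|I\triangle J|$. Put $\chi_i=1$ on $I\setminus J$ and $\chi_i=-1$ on $J\setminus I$, and define
$$
\Delta:=\hat\theta_{-J}-\hat\theta_{-I},\qquad \Delta^{\rm lin}:=(n\mathcal Q)^{-1}\sum_{i\in I\triangle J}\chi_i\psi_iX_i,\qquad \lambda:=\frac1p\sum_{i\in I\triangle J}\psi_i^2 .
$$
Thus $\Delta^{\rm lin}$ is the influence function prediction of $\Delta$, and $\lambda\asymp k/p$. For LAD, $\lambda=k/(4p)$.

With $N$ standard normal, define $w(\lambda)>0$ and $\Phi(\lambda)$ by
$$
\mathbb E\,\Omega(w(\lambda)N)=\lambda,\qquad \Phi(\lambda):=w(\lambda)^2/\lambda.\tag{4}
$$
On $(0,\infty)$ the function $\Omega(t)/t^2$ has a positive derivative and increases from $0$ to $1$. Hence $\Phi>1$ and $\Phi'<0$. The formula for $\Omega$ also gives
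$$
\Phi(\lambda)\sim\Bigl(\frac{9\pi}{8\lambda}\Bigr)^{1/3}\quad(\lambda\to0),\qquad \Phi(\lambda)-1\sim\Bigl(\frac2{\pi\lambda}\Bigr)^{1/2}\quad(\lambda\to\infty).\tag{5}
$$

**Theorem 3.1.** *Assume (A1)–(A3). For any non-random sets $I\ne J$ of size at most $n^{1-\delta}$,*
$$
\frac{\|\Delta^{\rm lin}\|^2}{\gamma^2\lambda}\to1,\qquad \frac{\Delta^\top\Delta^{\rm lin}}{\gamma^2\lambda}\to1,\qquad \frac{\|\Delta\|^2}{\gamma^2\lambda\,\Phi(\lambda)}\to1\tag{6}
$$
*in probability. If $X$ is independent of the data, the conditional law of $X^\top\Delta/(\gamma w(\lambda))$ given the data converges weakly, in probability, to the standard normal law.*

*Proof.* See Appendix B. ∎

**Remark 3.1** (Scope of the Assumptions). The standardization in (A1) costs nothing, since the estimator is affine equivariant. It makes $\|\Delta\|^2$ the mean squared change in predictions. Assumption (A1) holds for Gaussian designs and for log-concave designs with $K^{-1}\mathrm{Id}\preceq\nabla^2W\preceq K\,\mathrm{Id}$. It also holds for independent coordinates with a common logistic law or a common finite location mixture of Gaussians. It excludes discrete covariates other than the intercept. Assumption (A2) requires neither a linear conditional quantile nor any moment of $Y$. ⋄

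### 3.1 Comparison with results in the literature

Leave-one-out expansions in high dimensions go back to El Karoui et al. (2013); see Rad and Maleki (2020) and Cui (2026) for later developments. They rely on an invertible sample Hessian, which the check loss lacks. Gibbs, Cherian and Candès (2025) relate the scores of a regression quantile to its leave-one-out coverage.

The closest work is Pintelas (2027), on the variance of cross-validation with $p$ proportional to $n$. It identifies piecewise linear losses as critical and finds the exponent $1/3$. Its theorem for quantile regression assumes Gaussian design and noise and no intercept. It lets $n\to\infty$ with a fixed number of folds before that number grows, so a fixed fraction of the sample is deleted. The leave-one-out case is stated there as a conjecture. Equation (4) is an analogue, for $p/n\to0$, of the equation for two overlapping fits in Bellec and Koriyama (2024).

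Theorem 3.1 concerns vanishing fractions, down to a single observation, and gives exact constants without Gaussian assumptions. It does not cover $p\asymp n$. We know of no earlier necessary and sufficient condition for the jackknife in quantile regression with growing dimension.

## 4 Applications of the Deletion Law

Assumptions (A1)–(A3) are in force throughout this section. The proofs are in Appendix C.

### 4.1 The Jackknife

Let $\bar\theta$ be the average of $\hat\theta_{-I}$ over all sets of size $d$. The delete-$d$ jackknife and its target, the sandwich covariance matrix, are
$$
\hat V_d:=\frac{n-d}d\binom nd^{-1}\sum_{|I|=d}(\hat\theta_{-I}-\bar\theta)(\hat\theta_{-I}-\bar\theta)^\top,\qquad V:=\frac1n\mathcal Q^{-1}\mathbb E[\psi_1^2X_1X_1^\top]\mathcal Q^{-1}.
$$
Write $\|\cdot\|_*$ for the trace norm.

**Corollary 4.1.** *Let $1\le d\le n^{1-\delta}$. Then*
$$
\|\hat V_d-V\|_*=o_p(\|V\|_*)\quad\text{if and only if}\quad d/p\to\infty .
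$$
*In all cases, with $\lambda_d=p^{-1}\sum_{i\le2d}\psi_i^2$,*
$$
\frac{\operatorname{tr}\hat V_d}{\operatorname{tr}V}=(1+o_p(1))\frac{\mathbb E[\lambda_d\Phi(\lambda_d)]}{\mathbb E\lambda_d}.\tag{7}
$$
*If $d\to\infty$ or $\tau=1/2$, the right side is $(1+o_p(1))\Phi(2\sigma^2d/p)$. In particular, for LAD,*
$$
\operatorname{tr}\hat V_1=(1+o_p(1))\,(9\pi p/4)^{1/3}\operatorname{tr}V .
$$

**Remark 4.1** (Choice of $d$). The condition $d/\sqrt n\to\infty$ for sample quantiles is neither necessary nor sufficient in regression. Even at $d=p$, the LAD jackknife is too large by the factor $\Phi(1/2)\approx2.1$. ⋄

**Remark 4.2** (Individual Coefficients). We have $\sum_j|(\hat V_d-V)_{jj}|\le\|\hat V_d-V\|_*$ and $V_{jj}\asymp1/n$. So when $d/p\to\infty$, all but a vanishing fraction of the standard errors are consistent. If the joint law of $Z$ and the error is invariant under permutations of the coordinates of $Z$, then by symmetry this holds for each given slope. ⋄

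### 4.2 Influence Functions and Additive Approximations

By (6),
$$
\frac{\|\Delta-\Delta^{\rm lin}\|^2}{\|\Delta\|^2}=1-\frac1{\Phi(\lambda)}+o_p(1).
$$
The influence function therefore has vanishing relative error if and only if $k/p\to\infty$.

One could try to do better with a generalized sample Hessian, or by fitting an additive model to many refits as in Ilyas et al. (2022). The next result rules out all such repairs. Let $I$ contain each index independently with probability $k/n$, and let $\mathbb E_*$ denote the mean over $I$ given the data. On the negligible event $|I|>n^{1-\delta/2}$, set $\hat\theta_{-I}=\hat\theta$.

**Corollary 4.2.** *Suppose $k\to\infty$ and $2\sigma^2k/p\to\lambda_0\in[0,\infty)$. Then, in probability,*
$$
\frac{\min_{a_0,\dots,a_n\in\mathbb R^p}\mathbb E_*\bigl\|\hat\theta_{-I}-a_0-\sum_{i\in I}a_i\bigr\|^2}{\mathbb E_*\|\hat\theta_{-I}-\mathbb E_*\hat\theta_{-I}\|^2}\ \longrightarrow\ \begin{cases}1/3,&\lambda_0=0,\\ -\lambda_0\Phi'(\lambda_0)/\Phi(\lambda_0)>0,&\lambda_0>0.\end{cases}
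$$

The vectors $a_i$ may depend on the data in any way.

### 4.3 Sequential Deletion

Let $I_t=\{1,\dots,\lfloor tk\rfloor\}$, and let $X$ be independent of the data. Along these sets, a linear expansion would make the prediction at $X$ a random walk. Instead its increments are negatively correlated.

**Corollary 4.3.** *If $k\to\infty$ and $k/p\to0$, the finite-dimensional distributions of*
$$
t\mapsto\frac{X^\top(\hat\theta_{-I_t}-\hat\theta)}{\gamma\,w(\sigma^2k/p)}
$$
*converge to those of a standard fractional Brownian motion with Hurst index $1/3$.*

## 5 Conclusions and Future Work

Regression quantiles respond linearly to deletions only when many more than $p$ observations are deleted. Below that scale the response obeys the universal law (4), which determines the failure of the jackknife and of every additive approximation.

Several cases are not covered: discrete covariates, dimensions growing more slowly than every power of $n$, and $p$ or $d$ of order $n^{1-o(1)}$. Corollary 4.1 concerns the whole covariance matrix. For one prescribed contrast in a design without symmetry, we do not know whether the threshold is still $d\asymp p$.

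## A Proofs of Results in Section 2

*Proof of Proposition 2.1.* The sign of $\mathcal D_i^\pm$ follows from the monotonicity of $\partial\rho$. Subtracting the two first order conditions gives the first identity in (1). Multiplying it by $\Delta$ and using $r_i^1-r_i^0=-x_i^\top\Delta$ gives the second. The first order condition for $F+P^a$ is also a first order condition for $F^++P^a+\eta^ax_m^\top\theta$. Finally, (2) restates $s_m^a\in\partial\rho(r_m^a)$. ∎

## B Proofs of Results in Section 3

Sections B.1–B.3 show that a fitted value responds to its own score with slope $\gamma$, even at very small scales. Section B.4 proves a central limit theorem for projections of $X$. Section B.5 combines these with Proposition 2.1.

### B.1 Conventions and a Modified Sample

Take $\theta_0=0$, so that $Y_i$ is the error. We use the following notation.

- A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event is *overwhelming* if its complement has negligible probability.
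- $U\prec a$, or $U=O_\prec(a)$, means that $|U|\le n^\varepsilon a$ is overwhelming for every $\varepsilon>0$.
- The symbol $\lesssim$ hides constants and powers of $\log n$.
- The exponent $c>0$ depends only on $\delta$ and may decrease from line to line.

Every variable whose moments we take is bounded by a polynomial in $n$ and in the norms of the covariates. Negligible events therefore contribute negligibly to expectations, and we omit these contributions.

Applying (A1) to powers of $|g-\mathbb Eg|$ gives the standard bound $\|g(Z)-\mathbb Eg(Z)\|_{L^q}\le C_q\|\nabla g(Z)\|_{L^q}$ for $q\ge2$. Lipschitz functions of $Z$ have exponential tails (Gromov and Milman, 1983). Hence $\|X\|\le2\sqrt p$ is overwhelming, $\mathbb P(|v^\top X|>t\|v\|)\le Ce^{-t/C}$, and every $L^q$ norm of $v^\top X$ with $q\ge1$ is comparable to $\|v\|$.

Choose a constant $\kappa>0$ with $f(t\mid x)\ge\kappa$ for $|t|\le2\kappa$. If $\kappa\le|Y_i|\le2\kappa$, then with probability $\kappa/f(Y_i\mid X_i)$ replace $Y_i$ by $\pm\infty$, keeping its sign. Each infinite value then has probability $\kappa^2$, *independently of $X_i$*. Neither $\psi_i$ nor the density on $(-\kappa,\kappa)$ changes.

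Put $\ell_i(\theta)=\rho(Y_i-X_i^\top\theta)-\rho(Y_i)$, read as $-\psi_iX_i^\top\theta$ when $Y_i$ is infinite. Such an observation has score $\psi_i$ and $\mathcal D_i^\pm=0$. We work with this modified sample throughout Appendix B.

Let $e_0,\dots,e_{p-1}$ be the coordinate vectors, with $e_0$ the intercept direction. A *standard objective* is
$$
F(\theta)=\sum_{i\le m}\ell_i(\theta)-t_0e_0^\top\theta,\qquad n-2n^{1-\delta}\le m\le n,
$$
with $t_0$ non-random. A bound "for all standard $F$" is uniform in $m$ and in $t_0$ over any fixed bounded interval, with constants depending on the interval. The vectors $X,X'$ always denote independent new covariates.

Write $F[u](\theta)=F(\theta)-u^\top\theta$. Let $\operatorname{Argmin}F$ be the set of minimizers over the unit ball, and let $b(F)$ be its point of least norm. The function
$$
G_F(u):=-\min_{\|\theta\|\le1}F[u](\theta)
$$
is convex and 1-Lipschitz, and its subdifferential at $u$ is $\operatorname{Argmin}F[u]$.

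**Lemma B.1.** *For standard $F$, all points of $\operatorname{Argmin}F[u]$ have norm $O_\prec(\sqrt{p/n})$, simultaneously for $\|u\|\le\sqrt{np}$. If such a $u$ is independent of $F$, then with overwhelming probability the minimizer is unique and has exactly $p$ zero residuals.*

*Proof.* For $\|\theta\|\le1$, assumption (A2) and the Paley–Zygmund inequality give
$$
\mathbb E\ell_i(\theta)\ge\tfrac\kappa2\,\mathbb E\min\{(X^\top\theta)^2,\kappa^2\}\ge\|\theta\|^2/C .
$$
By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the supremum of $|\sum_i(\ell_i-\mathbb E\ell_i)|$ over $\|\theta\|\le R$ has $L^q$ norm at most $C_qR\sqrt{np}$. So with overwhelming probability $F[u]>0=F[u](0)$ on the sphere of radius $n^\varepsilon\sqrt{p/n}$. Convexity gives the first claim.

If the minimizer is not unique, the set of minimizers has an edge. Its direction $v$ is determined by orthogonality to $p-1$ of the $X_i$, so it is not parallel to $e_0$. It is also orthogonal to $u+t_0e_0+\sum_js_jX_j$, where the sum runs over the other observations and $s_j\in\{\tau-1,\tau\}$. Since $Z$ has a density, each of these finitely many possibilities has probability zero. A unique minimizer has at least $p$ zero residuals. Almost surely it has no more, because the finite responses have conditional densities. ∎

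Write $U\simeq U'$ if $\mathbb Eg(U)=(1+O(n^{-c}))\mathbb Eg(U')$ up to a negligible term, uniformly over measurable $g$ with values in $[0,1]$. This relation transfers overwhelming events and $L^q$ bounds. It persists when independent variables are appended to both sides.

The next lemma says that the infinite observations hide a linear perturbation. The idea resembles objective perturbation in differential privacy (Chaudhuri et al., 2011), with the noise supplied by the sample itself.

**Lemma B.2.** *Let $F$ be standard and $t=O(1)$. Let $u\perp e_0$ be non-random with $\|u\|=O(\sqrt p)$. Then*
$$
F[u]\simeq F,\qquad (F[tX],X)\simeq(F[te_0],X),\qquad (F^+,X_m)\simeq(F,X),
$$
*where $F^+$ is $F$ with $Y_m$ set to $+\infty$. The same holds with $-\infty$.*

*Proof.* Condition on the set of observations with $Y_i=+\infty$ and on all other observations. The size of this set is $N_+=m\kappa^2(1+O_\prec(n^{-1/2}))$, and its $Z_i$ are independent with density $e^{-W}$. Shifting each of them by $h=u/(\tau N_+)$ turns $F$ into $F[u]$.

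By (A1),
$$
e^{-W(z-h)+W(z)}\ge\exp\{h^\top\nabla W(z)-K\|h\|^2/2\}.
$$
Integrating this against $e^{-W}$, for arbitrary $h$, shows that $\nabla W(Z)$ is sub-Gaussian with variance proxy $K$. Since $N_+\|h\|^2=O(n^{-\delta})$, the likelihood ratio of the shifted sample is at least $1-n^{-\delta/4}$ with overwhelming probability. This is one half of $F[u]\simeq F$. The other half follows by using $-u$ and the test function $F\mapsto g(F[u])$.

The second relation follows by conditioning on $X$. For the third, apply the first to the other $m-1$ observations with $u=\tau(X'-X_m)$. This replaces $X_m$ by $X'$ inside $F^+$. The resulting objective is independent of $X_m$ and has the law of $F$ given $Y_m=+\infty$. By exchangeability, that is the law of $F$ reweighted by $N_+/(m\kappa^2)$. ∎

By Lemmas B.1 and B.2, every infinite observation has $|X_i^\top b(F)|\prec\sqrt{p/n}$. The original and modified objectives then agree near $b(F)$. **So for each fixed deleted set, the original and modified estimators coincide with overwhelming probability.**

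### B.2 Preliminary Lemmas

Fix $q\ge4$. All scales $\eta$ below are at least a fixed power of $1/n$. For $\mu,\alpha\ge1/n$, consider two statements, each required for all standard $F$:
$$
\begin{aligned}
\mathsf M(\eta,\mu):&\quad \|b(F[\pm\eta X])-b(F)\|_{L^q}\lesssim\mu,\\
\mathsf S(\eta,\alpha):&\quad \|X^\top\{b(F[\pm\eta X])-b(F)\}\|_{L^q}\lesssim\alpha .
\end{aligned}
$$
The first bounds the movement of the minimizer, and the second bounds the response of the fitted value. By Lemma B.2 and the triangle inequality, each persists when $\eta$ and the bound are multiplied by the same integer, as long as $\eta\le2$. We call this *telescoping*.

Define the second difference
$$
\Lambda_\eta(F,x):=G_F(\eta x)+G_F(-\eta x)-2G_F(0)\ge0 .
$$
For $\beta\in\operatorname{Argmin}F[tx]$, the number $x^\top\beta$ is a subgradient of $t\mapsto G_F(tx)$, so it is non-decreasing in $t$. If $t<t'$ are multiples of $\eta$, with corresponding minimizers $\beta,\beta'$, then convexity gives
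$$
\sum_{t<j\eta<t'}\Lambda_\eta(F[j\eta x],x)\le\eta\,x^\top(\beta'-\beta)\le\sum_{t\le j\eta\le t'}\Lambda_\eta(F[j\eta x],x).\tag{8}
$$

**Lemma B.3.** *Let $\eta\le p^{-1/2}$ be a power of two. Assume $\mathsf M(\eta,\mu)$ and put $\varrho=\mu/(\eta\gamma)$. Then for all standard $F$,*
$$
\Bigl\|\frac{\Lambda_\eta(F,X)}{\gamma\eta^2}-1\Bigr\|_{L^q}\lesssim n^{-c}+\varrho^{1/2}+\varrho .
$$
*In particular, by (8), $\mathsf S(\eta,\eta\gamma+\mu)$ holds.*

*Proof. Step 1: the slope is nearly the same at all scales.* Let $\bar\Lambda_\eta(F)=\mathbb E_X\Lambda_\eta(F,X)$ and $\Gamma(F)=\bar\Lambda_1(F)$. The gradient of $\Lambda_\eta(F,\cdot)$ is $\eta\{b(F[\eta x])-b(F[-\eta x])\}$, so the Poincaré inequality gives the first of the bounds
$$
\|\Lambda_\eta(F,X)-\bar\Lambda_\eta(F)\|_{L^q}\lesssim\eta\mu,\qquad \|\bar\Lambda_\eta(F[tX])-\bar\Lambda_\eta(F)\|_{L^q}\lesssim|t|\mu\quad(|t|\le2).\tag{9}
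$$
For the second, the derivative in $t$ is almost everywhere $X^\top v(F[tX])$, where
$$
v(F)=\mathbb E_{X'}\{b(F[\eta X'])+b(F[-\eta X'])-2b(F)\}.
$$
Lemma B.2 replaces $v(F[tX])$ by $v(F[te_0])$. The latter is independent of $X$ and has $L^q$ norm $\lesssim\mu$.

Now use the identity
$$
\Lambda_{2\eta}(F,X)=\Lambda_\eta(F[\eta X],X)+2\Lambda_\eta(F,X)+\Lambda_\eta(F[-\eta X],X).
$$
With (9) and Lemma B.2, it gives $\|\bar\Lambda_{2\eta}-4\bar\Lambda_\eta\|_{L^q}\lesssim\eta\mu$. By telescoping, these bounds also hold for $(2^j\eta,2^j\mu)$. Summing over $O(\log n)$ scales gives $\|\bar\Lambda_\eta/\eta^2-\Gamma\|_{L^q}\lesssim\mu/\eta$. Combine this with Lemma B.2, the first bound of (9) at scale $\eta$, and the second at scale $1$. We obtain
$$
\|\Lambda_\eta(F[tX],X)/\eta^2-\Gamma(F)\|_{L^q}\lesssim\gamma\varrho\qquad(|t|\le2).\tag{10}
$$

*Step 2: one observation barely changes $\Gamma$.* Write $(x,y)=(X_m,Y_m)$. For finite $y$ we have $F=F^++(x^\top\theta-y)_+$ up to a constant. By the minimax theorem, again up to a constant,
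$$
G_F(u)=\min_{0\le t\le1}\{G_{F^+}(u-tx)+ty\}.
$$
Hence, for every $y$,
$$
|G_F(u)-G_F(0)-G_{F^+}(u)+G_{F^+}(0)|\le\int_0^1\bigl|x^\top\{b(F^+[u-tx])-b(F^+[-tx])\}\bigr|\,dt .
$$
Take $u=\pm X'$ and average over $X'$. Lemma B.2 and $\mathsf M(1,\mu/\eta)$ show that $\sup_y|\Gamma(F)-\Gamma(F^+)|$ has $L^q$ norm $\lesssim\gamma\varrho$.

*Step 3: counting zero residuals identifies $\Gamma$.* Put $U=\Gamma(F)/\gamma-1$ and $U'=\Gamma(F^+)/\gamma-1$. By (2), the $m$-th residual vanishes exactly when $y$ lies in
$$
\mathcal I=[x^\top b(F^+[-x]),\ x^\top b(F^+)].
$$
Both endpoints are $O_\prec(\sqrt{p/n})$, so $f(y\mid x)=f_0(x)(1+O(n^{-c}))$ on $\mathcal I$. By (8), (10) and Step 2, there is a variable $R\ge0$ with $\|R\|_{L^q}\lesssim\varrho$ such that
$$
|\mathcal I|/\gamma=(1+O(\eta))(1+U')+O(R),\qquad \sup_y|U-U'|\le R .
$$
There are exactly $p$ zero residuals, so exchangeability gives
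$$
p\,\mathbb EU_\pm^{q-1}=m\,\mathbb E\int_{\mathcal I}U_\pm^{q-1}f(y\mid x)\,dy .
$$
Insert the preceding estimates and apply $(F^+,x)\simeq(F,X)$ to the main term, which is non-negative. Since $m\gamma\bar f=p(1+O(n^{-c}))$,
$$
\mathbb EU_\pm^{q-1}=(1+O(n^{-c}))\,\mathbb E[U_\pm^{q-1}(1+U)]+O\bigl(\mathbb E[R(|U'|+R)^{q-2}(1+|U'|+R)]\bigr).
$$
Note that $U_\pm^{q-1}U=\pm U_\pm^q$. With $\nu=\|U\|_{L^q}$, Hölder's inequality yields
$$
\nu^q\lesssim n^{-c}\nu^{q-1}+\varrho(\nu+\varrho)^{q-2}(1+\nu+\varrho).
$$
Thus $\nu\lesssim n^{-c}+\varrho^{1/2}+\varrho$, and (10) completes the proof. ∎

**Lemma B.4.** *Let a convex function $H$ and a point $\beta^0$ of the unit ball be independent of $X$. With overwhelming probability, every $\eta\in(0,1]$ and $\beta\in\operatorname{Argmin}H[-\eta X]$ satisfy*
$$
X^\top(\beta-\beta^0)\le\max\{n^{-2},\ 2(\log n)^2\|\beta-\beta^0\|\}.
$$

*Proof.* Condition on $H$ and $\beta^0$. For $t>0$, let $\mathcal B_t$ be the set of $x$ for which some such pair $(\eta,\beta)$ has $x^\top(\beta-\beta^0)\ge t$ and $\|\beta-\beta^0\|\le t/(\log n)^2$. Select one pair measurably for each $x\in\mathcal B_t$.

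Let $x,x'\in\mathcal B_t$ have pairs $(\eta,\beta)$ and $(\eta',\beta')$. Optimality gives $(\eta x-\eta'x')^\top(\beta-\beta')\le0$, and therefore
$$
\eta x^\top(\beta'-\beta^0)+\eta'x'^\top(\beta-\beta^0)\ge(\eta+\eta')t .
$$
So one of these two inner products is at least $t$. When $x,x'$ are independent copies of $X$, each is an inner product of independent vectors. Hence $\mathbb P(X\in\mathcal B_t)^2\le Ce^{-(\log n)^2/C}$. Take a union bound over the powers of two $t\in[n^{-2}/2,n]$. ∎

**Lemma B.5.** *Let $F$ be standard. Let $(P^0,P^1)$ be one of the following: $(0,-tX'^\top\theta)$ or $(0,-te_0^\top\theta)$ with $|t|\le1$, or the sums of the losses over two disjoint sets of further observations, with each $F+P^a$ standard. If $\eta\le1$ and $\mathsf S(\eta,\alpha)$ holds, then in the notation of Section 2,*
$$
\|\Delta\|_{L^q}\lesssim\alpha+\bigl(\|\mathcal D\|_{L^q}/(n\eta)\bigr)^{1/2}.
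$$

*Proof.* Write $(x,y)=(X_m,Y_m)$ and put
$$
\varphi^a(t)=x^\top b\bigl((F^++P^a)[-tx]\bigr),\qquad h=\varphi^1(0)-\varphi^0(0),\qquad A=\max_a\{\varphi^a(0)-\varphi^a(\eta)\}.
$$
By Lemma B.2, $\|A\|_{L^q}\lesssim\alpha$ and $\mathbb E|h|^q\ge\frac12\mathbb E|X^\top\Delta|^q\ge\frac12\mathbb E\|\Delta\|^q$.

Suppose that $h\ge\max\{2A,1/n\}$ and $y-\varphi^0(0)\in(h/4,h/2)$. Then $\beta^0=b(F^++P^0)$, $\eta^0=0$ and $r_m^0\ge h/4$. If $\eta^1<\eta$, monotonicity would give
$$
x^\top\beta^1\ge\varphi^1(\eta)\ge\varphi^0(0)+h/2>y,
$$
contradicting (2). Hence $\eta^1\ge\eta$ and $r_m^1\le0$. It follows that $\mathcal D_m^+\ge\eta h/4$ and $x^\top\Delta\ge h/4$. Lemma B.4, transferred by Lemma B.2, then gives $\|\Delta\|\ge h/(8\log^2n)$.

These values of $y$ are $O_\prec(\sqrt{p/n})$, so they have conditional probability at least $\kappa h/4$. For negative $h$, exchange the two fits. By (1) and exchangeability,
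$$
\mathbb E[\|\Delta\|^{q-2}\mathcal D]\ge m\,\mathbb E[\|\Delta\|^{q-2}\mathcal D_m^+]\gtrsim n\eta\,\mathbb E\bigl[|h|^q\,\mathbb 1\{|h|\ge\max(2A,1/n)\}\bigr].
$$
Therefore $\|\Delta\|_{L^q}^q\lesssim\alpha^q+\|\Delta\|_{L^q}^{q-2}\|\mathcal D\|_{L^q}/(n\eta)$, which implies the claim. ∎

### B.3 The Response to One Observation

Lemmas B.3 and B.5 feed each other. We start them at a scale so small that almost nothing moves.

**Proposition B.6.** *For standard $F$, simultaneously for all $|t|\le1$ and $\beta\in\operatorname{Argmin}F[tX]$,*
$$
\|\beta-b(F)\|\prec\frac{1+(p|t|)^{2/3}}n,\qquad |X^\top(\beta-b(F))-\gamma t|\prec\gamma\bigl(n^{-c}|t|+p^{-1/2}\bigr).\tag{11}
$$

*Proof. Step 1: $\mathsf S(\eta,1/n)$ holds for $\eta\le n^{-D}$, if $D=D(q)$ is large.* Put $\zeta=4\eta\sqrt p$. For $j\ge1$, let $\omega_j$ be the width in direction $e_j$ of the set $\{\|\theta\|\le1:F(\theta)\le\min F+2\zeta\}$, and let $\omega=\sum_{j\ge1}\omega_j$. The definition of $G_F$ gives
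$$
\Lambda_t(F,e_j)\ge t\omega_j-4\zeta .
$$
Since $G_F$ is 1-Lipschitz, the sum $\sum_{0\le l<1/t}\Lambda_t(F[lte_j],e_j)$ collapses to at most $2t$. By Lemma B.2 its terms have comparable means, so $\mathbb E\Lambda_t(F,e_j)\le Ct^2$. Taking $t=\sqrt\zeta$ gives $\mathbb E\omega\le Cp\sqrt\zeta$.

The intercept needs a separate argument. With overwhelming probability, $\beta=b(F)$ and $\beta'=b(F[\pm\eta X])$ have norm at most $1/2$ and satisfy $F\le\min F+\zeta$. Let $\beta^*$ be their midpoint, and suppose $\omega\le1/4$. Then $F(\beta^*\pm2\omega e_1)>\min F+2\zeta$, so $F$ is not affine between these two points. Hence some residual $r_i$ at $\beta^*$ has $|r_i|\le2\omega\|X_i\|$. Keeping only this observation in the second difference gives
$$
2\zeta\ge F(\beta)+F(\beta')-2F(\beta^*)\ge\tfrac12|X_i^\top(\beta-\beta')|-|r_i| .
$$
The slopes of $\beta$ and $\beta'$ differ by at most $\omega$, and $X_i$ has first coordinate $1$. Therefore
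$$
\|\beta-\beta'\|\le C\bigl(\zeta+\omega\max_i\|X_i\|\bigr).
$$
This bound is trivial when $\omega>1/4$. So $\mathbb E\|\beta-\beta'\|\le n^C\sqrt\eta$. Since also $\|\beta-\beta'\|\le2$, the claim follows.

*Step 2: climbing to the scale $1/p$.* Let $\eta_*$ be the power of two in $(1/(2p),1/p]$, and let $L$ be a power of two of order $n^\varepsilon$. Suppose that $\mathsf S(\eta,L^2/n)$ holds for a power of two $\eta\le\eta_*/L$.

Take $P^1=\pm L\eta X'^\top\theta$. Telescoping gives $\|\mathcal D\|_{L^q}\lesssim L^4\eta/n$. Lemma B.5 then gives $\mathsf M(L\eta,L^2/n)$, and Lemma B.3 gives $\mathsf S(L\eta,L^2/n)$.

Starting from Step 1, a number of rounds depending only on $q$ and $\varepsilon$ reaches $\eta_*$. The accumulated loss is thus a power of $\log n$. Since $q$ and $\varepsilon$ are arbitrary, telescoping and monotonicity give
$$
X^\top\{b(F[\pm\eta X])-b(F)\}\prec\gamma\eta\qquad(1/(2p)\le\eta\le2).\tag{12}
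$$

*Step 3: the first bound in (11).* For $\eta_*\le|t|\le1$, apply Lemma B.5 with $P^1=-tX'^\top\theta$ and $\eta=(t^2/p)^{1/3}$. By (12), $\mathcal D\prec\gamma t^2$. Hence
$$
\|b(F[tX])-b(F)\|\prec\gamma\eta+|t|\sqrt{\gamma/(n\eta)}\asymp\gamma(t^2/p)^{1/3}.\tag{13}
$$
By a union bound, this holds on the whole grid $\eta_*\mathbb Z\cap[-1,1]$.

To pass between grid points, put $R(u)=G_F(u)-G_F(0)-u^\top b(F)\ge0$. For $|t|\le\eta_*$, $\beta\in\operatorname{Argmin}F[tX]$ and any $x'$, convexity gives
$$
\eta_*|x'^\top(\beta-b(F))|\le\max_\pm R(tX\pm\eta_*x')\le\Lambda_{2\eta_*}(F,X)+\Lambda_{2\eta_*}(F,x').
$$
Average over $x'$ with the law of $X$. By (12), this gives $\|\beta-b(F)\|\prec1/n$, simultaneously for all such $t$ and $\beta$. Lemma B.2 transfers this bound to every grid point.

*Step 4: the second bound in (11).* Take a power of two $\eta\in(p^{-1/2}/2,\,p^{-1/2}]$. By (13), Lemma B.3 applies with $\varrho=n^\varepsilon p^{-1/6}$, for all $q$ and $\varepsilon$. So
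$$
\Lambda_\eta(F[j\eta X],X)=\gamma\eta^2(1+O_\prec(n^{-c}))
$$
simultaneously for $|j\eta|\le2$. The claim follows from (8) and monotonicity. ∎

### B.4 A Central Limit Theorem for Projections

A vector satisfying (A1) can have many non-Gaussian projections. The next proof shows that each such direction is correlated with one of polynomially many fixed vectors. Iterating the Poincaré inequality to control moment tensors is an idea found in Kothari and Steinhardt (2017).

**Lemma B.7.** *Let $\vartheta$ be independent of $X$, with $\|\vartheta\|\le1$ and $v^\top\vartheta\prec n^{-c}$ uniformly over non-random unit vectors $v$. Then for each integer $l\ge1$, both $\mathbb E_X(X^\top\vartheta)^l$ and $\mathbb E_X[f_0(X)(X^\top\vartheta)^l]/\bar f$ equal $\|\vartheta\|^l\,\mathbb EN^l+o_p(1)$.*

*Proof.* The intercept coordinate of $\vartheta$ is $o_p(1)$, so we may replace $X$ by $Z$. Let $\mathcal C(t)=\log\mathbb Ee^{t^\top Z}$, with cumulant tensors $\mathcal C_l=\nabla^l\mathcal C(0)$. Define symmetric tensors $A_l(z)$ by
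$$
e^{t^\top z-\mathcal C(t)}=\sum_{l\ge0}\langle A_l(z),t^{\otimes l}\rangle/l! .
$$
Then $\mathbb EA_l(Z)=0$ for $l\ge1$, and $\nabla\langle A_l,B\rangle=l\,B(A_{l-1},\cdot)$ for symmetric $B$. By induction, the Poincaré inequality gives
$$
\mathbb E\langle A_l(Z),B\rangle^2\le C_l\|B\|_F^2,\tag{14}
$$
where $\|\cdot\|_F$ is the Frobenius norm. Now compare coefficients in the identities
$$
\nabla\mathcal C(t)=\mathbb E[A_1e^{t^\top Z-\mathcal C(t)}],\qquad \nabla^2\mathcal C(t)=\mathrm{Id}+\mathbb E[A_2e^{t^\top Z-\mathcal C(t)}]-\nabla\mathcal C(t)^{\otimes2}.
$$
By (14), the first gives $\|\mathcal C_l(\cdot,B)\|\le C_l\|B\|_F$. The second then gives $\|\mathcal C_l(\cdot,\cdot,B)\|_F\le C_l\|B\|_F$ for $l\ge3$, because operator norms multiply under tensor products.

Fix $l\ge3$, and view $M_i=\mathcal C_l(e_i,\cdot,\dots,\cdot)$ as a matrix of size $(p-1)\times(p-1)^{l-2}$. The two bounds say that $\sum_iM_iM_i^\top$ and $\sum_iM_i^\top M_i$ have bounded operator norms. If $s^2$ bounds both norms and the $g_i$ are independent standard normal, then
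$$
\mathbb E\Bigl\|\sum_ig_iM_i\Bigr\|_{op}\le s\sqrt{2\log(p+p^{l-2})}
$$
by Tropp (2015, Theorem 4.1.1). So the set $\{\mathcal C_l(\cdot,\theta,\dots,\theta):\|\theta\|\le1\}$ has Gaussian width $O(\sqrt{\log p})$.

By Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18), this set has an $\varepsilon$-net $\mathcal N$ of size $p^{C/\varepsilon^2}$. Therefore
$$
|\mathcal C_l(\vartheta,\dots,\vartheta)|\le\varepsilon+\max_{v\in\mathcal N}|v^\top\vartheta|=\varepsilon+O_\prec(n^{-c}).
$$
All cumulants of $Z^\top\vartheta$ of order at least three are thus $o_p(1)$, which proves the first claim.

For the second claim, put $B_j=\mathbb E[f_0(X)A_j(Z)]$, so that $B_0=\bar f$. Then
$$
\mathbb E_X[f_0(X)(Z^\top\vartheta)^l]=\sum_{j=0}^l\binom lj\langle B_j,\vartheta^{\otimes j}\rangle\,\mathbb E_X(Z^\top\vartheta)^{l-j}.
$$
Since $f_0$ is bounded, (14) gives $\|B_j\|_F\le C_j$. For $j\ge1$, it follows that
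$$
\mathbb E\langle B_j,\vartheta^{\otimes j}\rangle^2\le\|B_j\|_F^2\sup_{\|v\|=1}\mathbb E(v^\top\vartheta)^2\to0 .\qquad ∎
$$

### B.5 Proof of Theorem 3.1

Let $F$, $P^1$ and $P^0$ be the sums of the losses over $(I\cup J)^c$, $I\setminus J$ and $J\setminus I$. Label the shared observations $1,\dots,m$, and write $(x,y)=(X_m,Y_m)$. Define $\varphi^a$ as in the proof of Lemma B.5.

For $j\in I\triangle J$, let $s_j$ be its score in the fit that uses it. Then $u=\sum_j\chi_js_jX_j$. Put
$$
u_*=\sum_j\chi_j\psi_jX_j,\qquad w_k=\max\{(k/p)^{1/3},(k/p)^{1/2}\},\qquad \bar w=\min\{w_k,1\}.
$$
Note that $w_k\asymp w(\lambda)$, $w_k^2\bar w=k/p$ and $\bar w\ge p^{-1/3}$.

**Step 1: $\|\Delta\|\prec\gamma w_k$.** Let $\Delta_j$ be $\Delta$ computed without observation $j\in I\triangle J$. The fit that uses $j$ minimizes the objective without $j$, tilted by $s_jX_j$. So (11) gives
$$
\|\Delta-\Delta_j\|\prec\gamma p^{-1/3},\qquad \chi_jX_j^\top(\Delta-\Delta_j)=\gamma s_j+O_\prec(\gamma n^{-c}).\tag{15}
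$$
Since $\Delta_j$ is independent of $X_j$, we get $|X_j^\top\Delta|\prec\gamma+\|\Delta\|$.

In the same way, the fitted value of observation $j$ is $O_\prec(\sqrt{p/n})$. So $s_j\ne\psi_j$ requires $|Y_j|\prec\sqrt{p/n}$, and this happens for $O_\prec(1+k\sqrt{p/n})$ indices. Also $\|u_*\|\prec\sqrt{kp}$. Bounding $u^\top\Delta$ either term by term or through $u_*$ gives
$$
\mathcal D\prec k\gamma+\min\{k,\sqrt{kp}\}\,\|\Delta\|.
$$
The claim follows from (12) and Lemma B.5 with $\eta=\bar w$.

**Step 2: the left side of (1).** We show that
$$
\mathbb E|\mathcal D-\gamma p\lambda|+\mathbb E|u_*^\top\Delta-\gamma p\lambda|\lesssim n^{-c}k\gamma.\tag{16}
$$
By (15),
$$
u_*^\top\Delta=\gamma\sum_j\psi_js_j+\sum_jg_j+O_\prec(n^{-c}k\gamma),\qquad g_j:=\chi_j\psi_jX_j^\top\Delta_j .
$$
By (A2), $g_j$ has mean zero given the other observations. Let $g_j^{(l)}$ be $g_j$ computed without observation $l$. For $j\ne l$,
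$$
\mathbb Eg_jg_l=\mathbb E\bigl[(g_j-g_j^{(l)})(g_l-g_l^{(j)})\bigr],
$$
and both factors are $O_\prec(\gamma p^{-1/3})$ by (11). Hence
$$
\mathbb E\Bigl(\sum_jg_j\Bigr)^2\lesssim n^\varepsilon\gamma^2(kw_k^2+k^2p^{-2/3})\lesssim n^\varepsilon k^2\gamma^2p^{-2/3}.
$$
Finally, $\mathbb P(s_j\ne\psi_j)\lesssim n^\varepsilon\sqrt{p/n}$. So exchanging $s_j$ and $\psi_j$, in $\gamma\sum_j\psi_js_j$ or in $u^\top\Delta$, costs at most $n^{2\varepsilon}k\gamma(1+w_k)\sqrt{p/n}\lesssim n^{-c}k\gamma$ in $L^1$. This proves (16).

**Step 3: the right side of (1).** Define
$$
\mathcal P(\Delta)=n\gamma^2\,\mathbb E_X[f_0(X)\Omega(X^\top\Delta/\gamma)],\qquad T(\Delta)=\frac{\mathcal P(\Delta)}{\gamma p\lambda}-1 .
$$
We have $\Omega(t)\asymp\min\{|t|^3,t^2\}$ and $|\Omega'(t)|\le2\min\{t^2,|t|\}$. So on vectors of norm $O_\prec(\gamma w_k)$, the function $T$ is $O_\prec(1)$ and has Lipschitz constant $O_\prec(1/(\gamma w_k))$.

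Let $\Delta^+=b(F^++P^1)-b(F^++P^0)$ and $h=x^\top\Delta^+$. Then $h\prec\gamma w_k$ by Step 1 and Lemma B.2. By (2), $\mathcal D_m^+$ vanishes unless $y$ lies between $\varphi^0(0)$ and $\varphi^1(0)$.

Suppose $h>0$, the other case being symmetric, and write $y=\varphi^1(0)-v$ with $0<v<h$. Then $\eta^0=0$, $r_m^0=h-v$ and $r_m^1\le0$, so $\mathcal D_m^+=(h-v)\eta^1$. Moreover $\varphi^1(0)-x^\top\beta^1\le v$, with equality if $\eta^1<1$. Lemma B.2 allows us to apply (11) to $(F^++P^1,x)$. This gives, uniformly in $v$,
$$
\eta^1=\min\{v/\gamma,1\}+O_\prec(n^{-c}\bar w),\qquad \|\Delta-\Delta^+\|\prec\gamma(\bar w^2/p)^{1/3}\le\gamma w_kp^{-2/9}.
$$
In particular $T(\Delta)=T(\Delta^+)+O_\prec(n^{-c})$. Also $f(y\mid x)=f_0(x)+O_\prec(n^{-c})$ in this range. The integral in (3) now gives
$$
\int T(\Delta)\,\mathcal D_m^+f(y\mid x)\,dy=\tfrac12T(\Delta^+)f_0(x)\gamma^2\Omega(h/\gamma)+O_\prec(n^{-c}\gamma^2k/p).
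$$
Take expectations, use $(F^+,x)\simeq(F,X)$, and multiply by $m$. By exchangeability,
$$
\mathbb E\Bigl[T(\Delta)\sum_i\mathcal D_i^+\Bigr]=\tfrac12\,\mathbb E[T(\Delta)\mathcal P(\Delta)]+O(n^{-c}k\gamma).
$$
The reflection $(Y,\theta,\tau)\mapsto(-Y,-\theta,1-\tau)$ gives the same formula for $\mathcal D_i^-$. Add the two formulas and use (1) and (16). This yields $\mathbb E[T(\Delta)\{\mathcal P(\Delta)-\gamma p\lambda\}]=O(n^{-c}k\gamma)$. Since $p\lambda\asymp k$,
$$
\mathbb E\,T(\Delta)^2=O(n^{-c}).\tag{17}
$$
Now $\mathcal P(\Delta)\asymp n\gamma^2\min\{\|\Delta/\gamma\|^3,\|\Delta/\gamma\|^2\}$. So (17) shows that $\|\Delta\|\asymp\gamma w_k$ with probability tending to one, and that $\|\Delta\|^2/(\gamma w_k)^2$ is bounded in $L^2$.

**Step 4: $\Delta$ has no preferred direction.** We show that, uniformly over non-random unit vectors $v$,
$$
v^\top\Delta\prec n^{-c}\gamma w_k.\tag{18}
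$$
For $0\le t\le1$, let $\Delta_t'$ be $\Delta$ computed with $F[-te_0]$ in place of $F$. Let $\Delta_t^+$ be $\Delta$ computed with $F^+[-tx]$. By Lemma B.2, $(\Delta_t^+,x)\simeq(\Delta_t',X)$.

Apply Lemma B.5 to an intercept tilt of each $F+P^a$, with $\eta=p^{-1/2}$. There $\mathcal D$ is at most the length of the displacement. Together with (12), this gives
$$
\|\Delta_t'-\Delta\|\prec\sqrt p/n\lesssim\gamma w_kp^{-1/6}.\tag{19}
$$
Put $\xi(\Delta)=v^\top\mathcal Q\Delta/(\gamma w_k)\prec1$, and let $q\ge4$ be even. The first identity in (1) and exchangeability give
$$
\mathbb E[\xi(\Delta)^{q-1}v^\top u]=m\,\mathbb E[\xi(\Delta)^{q-1}(\eta^1-\eta^0)\,v^\top x].\tag{20}
$$
By (2) and monotonicity, for almost every $y$,
$$
\eta^1-\eta^0=\int_0^1\bigl(\mathbb 1\{y<\varphi^1(t)\}-\mathbb 1\{y<\varphi^0(t)\}\bigr)\,dt .
$$
Fix $t$, and note that $\varphi^1(t)-\varphi^0(t)=x^\top\Delta_t^+\prec\gamma w_k$. When the integrand is non-zero, $y$ lies between $\varphi^0(t)$ and $\varphi^1(t)$. By (2), $x^\top\beta^a$ lies between $\varphi^a(t)$ and $y$. So (11) gives $|\eta^a-t|\prec\bar w$, and then $\|\Delta-\Delta_t^+\|\prec\gamma w_kp^{-2/9}$.

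Divide (20) by $m\gamma w_k$ and make four replacements on its right side.

1. Replace $\xi(\Delta)$ by $\xi(\Delta_t^+)$.
2. Replace $f(y\mid x)$ by $f_0(x)$. The integral over $y$ then produces the factor $f_0(x)\,x^\top\Delta_t^+$.
3. Replace $(\Delta_t^+,x)$ by $(\Delta_t',X)$. Averaging over $X$ then leaves $\int_0^1\mathbb E\,\xi(\Delta_t')^q\,dt$.
4. Replace $\Delta_t'$ by $\Delta$, using (19).

Each replacement costs at most a constant times
$$
\mathcal E:=n^{-c}\,\mathbb E(|\xi(\Delta)|+n^{-c})^{q-2}.
$$
On the left side, $|v^\top u|\prec\sqrt k+k\sqrt{p/n}\lesssim n^{-c}m\gamma w_k$, so that side is $O(\mathcal E)$ as well. Thus $\mathbb E\,\xi(\Delta)^q=O(\mathcal E)$, and $\|\xi(\Delta)\|_{L^q}=O(n^{-c/2})$ for every $q$. The eigenvalues of $\mathcal Q$ are bounded above and below, so (18) follows.

**Step 5: conclusion.** Let $\vartheta=\Delta/\|\Delta\|$ on the event $\|\Delta\|\ge\gamma w_k/C$, whose probability tends to one, and let $\vartheta=0$ otherwise. By (18) and Lemma B.7, the conditional law of $X^\top\vartheta$ converges, with all moments, to the standard normal law. This holds both with and without the weight $f_0(X)/\bar f$.

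The functions $t\mapsto\Omega(wt)/\mathbb E\Omega(wN)$ vanish at zero and have derivatives bounded by $C(1+t^2)$, uniformly in $w>0$. Hence
$$
\mathcal P(\Delta)=(1+o_p(1))\,\gamma p\,\mathbb E_N\Omega(\|\Delta\|N/\gamma).
$$
By (17), $\mathbb E_N\Omega(\|\Delta\|N/\gamma)=(1+o_p(1))\lambda$. Since $\mathbb E\Omega(wN)/w^2$ increases in $w$, this forces $\|\Delta\|=(1+o_p(1))\gamma w(\lambda)$. This proves the third limit in (6) and the normal limit.

The bounds on $B_1$ and $B_2$ in Lemma B.7 give $\|\mathcal Q-\bar f\,\mathrm{Id}\|_F\le C$. So $\Delta^{\rm lin}-u_*/(n\bar f)$ has $L^2$ norm $O(\sqrt k/n)$. Next, $\operatorname{Var}\|X\|^2\le4Kp$, and the vectors $\psi_jX_j$ are independent and centered. Hence $\|u_*\|^2-p^2\lambda$ has $L^2$ norm $O(k\sqrt p)$. These two facts give the first limit in (6). The second follows from (16), because the remaining cross term has relative size $O(w_k/\sqrt k)=O(p^{-1/3})$.

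The original and modified estimators coincide with overwhelming probability, so the theorem follows. ∎

For the modified sample, the proof shows that the three limits in (6) also hold in $L^1$. For the third, this uses the $L^2$ bound after (17). The limits are uniform in $I$ and $J$, because the sequence of sets was arbitrary.

## C Proofs of Results in Section 4

### C.1 Averaging over Deleted Sets

We first check that exceptional sets cannot dominate an average. By the proof of Lemma B.1, the full modified objective exceeds $n/C$ on the unit sphere with overwhelming probability. The original objective, centered at $\theta=0$, is at least as large. Deleting $I$ changes it on the sphere by at most
$$
|I|\log^2n+\sum_i\bigl(|X_i^\top\theta|-\log^2n\bigr)_+ .
$$
By contraction, the last sum is $O_p(\sqrt{np})$ uniformly in $\theta$. So with probability tending to one, $\|\hat\theta_{-I}\|\le1$ for all $|I|\le n^{1-\delta/2}$ at once. By Markov's inequality, the original and modified estimators differ on a negligible fraction of the sets. We may therefore use the modified sample in all averages.

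Let $(I,J)$ be a random pair, independent of the data, and let $\mathbb E_*$ denote the mean over it. The uniform $L^1$ form of (6), applied with $\delta/2$ in place of $\delta$, gives
$$
\mathbb E_*\|\Delta\|^2=(1+o_p(1))\gamma^2\,\mathbb E_*w(\lambda)^2,\qquad \mathbb E_*\|\Delta-\Delta^{\rm lin}\|^2=(1+o_p(1))\gamma^2\,\mathbb E_*w(\lambda)^2-\gamma^2\,\mathbb E_*\lambda.\tag{21}
$$
Since $w$ increases and $\Phi$ decreases, $|w(\lambda)^2/w(\lambda')^2-1|\le|\lambda/\lambda'-1|$. So if $k_n\to\infty$ and $|I\triangle J|/k_n\to1$ in $L^1$, then
$$
\mathbb E_*w(\lambda)^2=(1+o_p(1))\,w(\sigma^2k_n/p)^2.\tag{22}
$$

### C.2 Proof of Corollary 4.1

Let $I,J$ be independent uniform sets of size $d$. Then
$$
\hat V_d=\frac{n-d}{2d}\,\mathbb E_*\Delta\Delta^\top,
$$
and $|I\triangle J|/(2d)\to1$ in $L^1$. The first limit in (6), with $k=1$, gives $\operatorname{tr}V\sim n\gamma^2\sigma^2/p$.

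Next, $\mathbb E_*w(\lambda)^2=(1+o_p(1))\mathbb Ew(\lambda_d)^2$. For $d\to\infty$ this follows from (22). For bounded $d$ it is the law of large numbers for a $U$-statistic whose kernel is comparable to its mean. Passing to subsequences covers all cases. Now (21) gives (7), and (5) gives the constant for LAD.

If $d/p$ is bounded along a subsequence, then so is $\lambda_d$. The ratio in (7) then stays above a constant larger than one, and consistency fails.

If $d/p\to\infty$, then (21) gives $\mathbb E_*\|\Delta-\Delta^{\rm lin}\|^2=o_p(\gamma^2d/p)$. By the Cauchy–Schwarz inequality, replacing $\Delta$ by $\Delta^{\rm lin}$ changes $\hat V_d$ by $o_p(\operatorname{tr}V)$ in trace norm. The resulting matrix is
$$
(1-d/n)^2\,n^{-1}\mathcal Q^{-1}\hat\Sigma\mathcal Q^{-1},
$$
where $\hat\Sigma$ is the sample covariance matrix of the $\psi_iX_i$. Finally, $\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|_F^2=O(p^2/n)$. So $\|\hat\Sigma-\mathbb E\hat\Sigma\|_*=O_p(p\sqrt{p/n})=o_p(p)$, while $\operatorname{tr}V\asymp p/n$. ∎

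### C.3 Proof of Corollary 4.2

We read off the additive part from noise stability, as in Saunshi et al. (2023). Given the data, take the Hoeffding decomposition of $\hat\theta_{-I}$ in the independent indicators $\mathbb 1\{i\in I\}$. Let $\mathcal V$ be the total variance and $\pi_l$ the share of order $l\ge1$. The ratio in the corollary is $1-\pi_1$.

Fix $z\in[0,1)$, and obtain $J$ from $I$ by redrawing each indicator with probability $1-z$. Then
$$
\mathbb E_*\|\Delta\|^2=2\mathcal V\Bigl(1-\sum_l\pi_lz^l\Bigr),
$$
and $|I\triangle J|/(2k(1-z))\to1$ in $L^1$. Divide by the same formula at $z=0$, and apply (21) and (22). In probability,
$$
1-\sum_l\pi_lz^l\to\frac{(1-z)\,\Phi((1-z)\lambda_0)}{\Phi(\lambda_0)} .
$$
When $\lambda_0=0$, the limit is $(1-z)^{2/3}$ by (5). Since $\pi_1z\le\sum_l\pi_lz^l\le\pi_1z+z^2$, letting $z\downarrow0$ identifies the limit of $\pi_1$. ∎

### C.4 Proof of Corollary 4.3

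Put $\vartheta_t=(\hat\theta_{-I_t}-\hat\theta)/(\gamma w(\sigma^2k/p))$. By (5) and (6), $\|\vartheta_t-\vartheta_s\|^2\to|t-s|^{2/3}$ in probability. By polarization,
$$
\vartheta_s^\top\vartheta_t\to\tfrac12\bigl(s^{2/3}+t^{2/3}-|t-s|^{2/3}\bigr).
$$
By (18), any fixed linear combination of the $\vartheta_t$ satisfies the hypothesis of Lemma B.7, after rescaling by a constant and setting it to zero on an event of vanishing probability. The Cramér–Wold device completes the proof. ∎
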